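\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\F}{\mathcal F_{\mathrm{tr}}}
\newcommand{\Pone}{\mathcal P_1}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\CI}{C_{\mathrm{split}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{\textbf{Time-Split Validity by One Reflection}\\[3pt]
\large An Elementary Proof of Honest Coverage for Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
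\maketitle

\begin{abstract}
A synthetic control fitted on early pre-treatment periods can be assessed on
later ones. \citet{spruk2026a} shows that a worst-case bias plus a Student
radius then gives a confidence interval with finite-sample coverage, even when
the later periods are contaminated. His proof uses the noncentral chi-square
law of the residual scale, its Poisson mixture representation and stochastic
dominance. We prove the same theorem, under the same assumptions, with none of
these. The interval can miss only when the noise falls in a translate of the
rejection region of Student's test. One reflection exchanges that region with
its translate and moves every additional miss to a point of higher density.
The only distribution theory needed is the Gaussian density and the definition
of Student's law. A separate short argument extends the theorem to all
spherically symmetric disturbances.
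\end{abstract}

\section{Introduction}\label{sec:introduction}
A synthetic control is a weighted combination of donor units that stands in for
the untreated path of a treated unit \citep{abadie2003,abadie2010}. When the
fit is imperfect and the panel is short, an interval for the treatment effect
must allow for bias and must estimate the noise from a few observations.
\citet{spruk2026a} does both by splitting the pre-treatment window. His main
result, Theorem~1 of that paper, is that the resulting interval has at least
its nominal coverage conditionally on the training block, whatever rule is used
to fit the weights on that block.

One feature separates this result from the textbook $t$-interval. The
validation residuals have an unknown nonzero mean, so the studentized noise
does not follow Student's law. The original proof deals with this by studying
the distribution of the scale estimate. It identifies that distribution, shows
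that the scale is independent of the estimation error, orders it against the
central case and integrates the ordering.

We never determine the distribution of the scale. We compare two sets of noise
vectors instead. Student's test rejects on a double cone, and the time-split
interval can miss only on a translate of that cone. Reflecting the residual
coordinates exchanges the two cones. A point that lies only in the translated
cone moves toward the origin, where the Gaussian density is larger, so the
translated cone has the smaller probability. This proves the theorem.

Section~\ref{sec:literature} describes earlier arguments and the sources of our
tools. Section~\ref{sec:theory} states the model and the theorem, and
Section~\ref{sec:spherical} relaxes Gaussianity. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss scope and conclude. The first proof in
Appendix~\ref{app:proofs} is the complete proof of the main theorem and relies
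on no lemma.

\section{Related Literature}\label{sec:literature}
Three lines of work are relevant. The first supplies the interval, the second
the existing proofs, and the third the geometric tools.

\subsection{Bounded Bias and Sample Splitting}
Intervals that allow for a worst-case bias are developed by \citet{donoho1994}
and \citet{armstrong2018}, and splitting data to protect a significance level
is studied by \citet{cox1975}. \citet{spruk2026a} combines the two ideas with
an estimated scale. The model, the estimator, the bias bound and
Theorem~\ref{thm:split} below are his. The related bias-aware intervals of
\citet{alexopoulos2026} and \citet{spruk2026b} are approximate. The former
assumes a normal approximation and the latter treats an estimated scale as
known.

\subsection{Studentization with a Noncentral Scale}
The only proof of Theorem~\ref{thm:split} of which we are aware is the original
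one. After the bias decomposition, it takes four steps.
\begin{enumerate}
\item The normalized residual sum of squares has a noncentral chi-square law.
\item It is independent of the estimation error.
\item That law is a Poisson mixture of central chi-square laws, and a coupling
of each component shows that it stochastically dominates the central law.
\item Given the scale, the probability that the noise stays within the Student
radius increases with the scale, so the dominance can be integrated.
\end{enumerate}
Two standard substitutes for the third step are available. One is the
inequality of \citet{anderson1955} for symmetric convex sets, which rests on
the Brunn--Minkowski inequality and which \citet[Proposition~8]{spruk2026a}
uses under serial dependence. The other rotates the residual mean onto one
axis, conditions on the remaining coordinates and differentiates a normal
probability in the shift. Each is another way to establish dominance of the
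scale, which must then be carried over to coverage.

\subsection{Reflections and Spherical Symmetry}
Comparing a function at a point and at its mirror image is the idea of
polarization \citep{baernstein1976,bianchi2020}, and comparing two regions
through their set differences is familiar from the Neyman--Pearson lemma. Our
reflection is an instance of these devices. On each slice of the cone it
amounts to the elementary case of Anderson's inequality in which the set is a
ball and the density is radial.

The view of the $t$-test as a pair of caps on a sphere is also classical
\citep{efron1969}. It explains why normal-theory tests keep their size under
spherical errors when the mean is correctly specified
\citep{kariya1977,jensen1979}. \citet{xia2026} review and extend that
literature.

\subsection{Addition to the Literature}
We replace the four steps above by one change of variables. The original proof
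is not long, and the reflection device is not new. The gain is that the whole
argument, with nothing imported, needs no noncentral distribution, series,
coupling or derivative. We also show that the guarantee survives under every
spherical disturbance law, where the estimation error and the scale need not be
independent.

\section{Theory}\label{sec:theory}
We first restate the setting of \citet{spruk2026a}, largely in his notation.

\subsection{Setting and Restrictions}
Unit $1$ is treated and units $2,\ldots,J+1$ are donors. The periods consist of
a training block $\Pone$, a validation block $\Ptwo$ of size $n$ and a
post-treatment block $\Q$ of size $m\ge1$. We observe
$Y_{it}=Y_{it}(0)+\tau_t\mathbf 1\{i=1,\ t\in\Q\}$, with fixed effects
$\tau_t$, and the target is $\theta=m^{-1}\sum_{t\in\Q}\tau_t$. The assignment,
the blocks and a scalar time covariate $x_t$ are nonrandom. For any series
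$y_t$, we write $y_{\Ptwo}\in\R^n$ for its validation values and $\bar y_{\Q}$
for its post-treatment mean.

\begin{assumption}[Sampling]\label{ass:prim}
$Y_{it}(0)=\mu_{it}+\varepsilon_{it}$, where the $\mu_{it}$ are deterministic
and the vectors $\varepsilon_t=(\varepsilon_{1t},\ldots,\varepsilon_{J+1,t})'$
are independent $N(0,\Omega)$, with $\Omega$ positive semidefinite.
\end{assumption}

Let $\F$ be generated by the training outcomes and any independent
randomization. The donor weights $w\in\R^J$ may be any $\F$-measurable vector.
With the subscript $c$ denoting the vector of donors, the observed gap, its
systematic untreated part and its noise are
\[
 u_t=Y_{1t}-w'Y_{ct},\qquad
 \delta_t=\mu_{1t}-w'\mu_{ct},\qquad
 \eta_t=\varepsilon_{1t}-w'\varepsilon_{ct}.
\]
Thus $u_t=\delta_t+\eta_t+\tau_t\mathbf 1\{t\in\Q\}$. Put
$\eta=(\eta_t)_{t\in\Ptwo\cup\Q}$ and $\omega^2=(1,-w')\Omega(1,-w')'$. The
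analyst also chooses an $\F$-measurable set $\K\subseteq\Ptwo$ and finite
$\F$-measurable bounds $L,M,S\ge0$.

\begin{assumption}[Discrepancy]\label{ass:bias}
There are $\F$-measurable $c,d,\ell\in\R$ and $\kappa\in\R^n$ such that, almost
surely,
\[
 \delta_t=c+dx_t+\kappa_t\quad(t\in\Ptwo),\qquad
 \delta_t=c+dx_t+\ell\quad(t\in\Q),
\]
with $|d|\le M$, $|\ell|\le L$ and $|\kappa_t|\le S\,\mathbf 1\{t\in\K\}$.
\end{assumption}

\subsection{The Anchored Estimator}
An anchor is an $\F$-measurable $\lambda\in\R^n$ with $\one_n'\lambda=1$. Define
\begin{equation}\label{eq:estimator}
 \widehat\theta=\bar u_{\Q}-\lambda'u_{\Ptwo},\qquad
 h=\bar x_{\Q}-\lambda'x_{\Ptwo},\qquad
 B=L+M|h|+S\sum_{t\in\K}|\lambda_t|.
\end{equation}
Let $H$ be the orthogonal projector onto
$\{\one_n,x_{\Ptwo},\lambda\}^{\perp}\subset\R^n$ and let $\nu$ be its rank.
The standard error is
\begin{equation}\label{eq:scale}
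 \widehat\sigma=a\,\norm{Hu_{\Ptwo}}/\sqrt\nu,\qquad
 a=(m^{-1}+\lambda'\lambda)^{1/2}.
\end{equation}

\subsection{Finite-Sample Inference}
Fix $0<\alpha<1/2$ and let $t_{\nu,1-\alpha/2}$ be the $1-\alpha/2$ quantile of
Student's law with $\nu$ degrees of freedom. The time-split interval is
\begin{equation}\label{eq:ci}
 \CI=\big\{\theta_0\in\R:\
 |\widehat\theta-\theta_0|\le B+t_{\nu,1-\alpha/2}\,\widehat\sigma\big\}.
\end{equation}

\begin{theorem}[Time-split validity; \citealp{spruk2026a}]\label{thm:split}
Let $\mathfrak P$ be a class of laws under which Assumptions~\ref{ass:prim}
and~\ref{ass:bias} hold, $w,\lambda,\K,L,M,S$ are $\F$-measurable, and
$\omega^2>0$ and $\nu\ge1$ almost surely. Then, for each $P\in\mathfrak P$,
\begin{equation}\label{eq:coverage}
 \Prob_P\{\theta(P)\in\CI\mid\F\}\ge1-\alpha\qquad\text{almost surely}.
\end{equation}
Consequently $\inf_{P\in\mathfrak P}\Prob_P\{\theta(P)\in\CI\}\ge1-\alpha$, and
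the test that rejects $\theta=\theta_0$ when
$(|\widehat\theta-\theta_0|-B)_+/\widehat\sigma>t_{\nu,1-\alpha/2}$ has
rejection probability at most $\alpha$ under every $P\in\mathfrak P$ with
$\theta(P)=\theta_0$.
\end{theorem}

The reflection in the proof has a simple meaning. In orthonormal coordinates
the residual is $Z+b$, where $Z$ is noise and $b$ is its unknown mean. The
analyst studentizes with $\norm{Z+b}$, while an oracle who knew $b$ would use
$\norm Z$ and obtain an exact $t$-statistic. Replacing $Z$ by $-Z-b$ hands the
analyst the oracle's scale and the oracle the analyst's, and it leaves the
estimation error unchanged. Each outcome at which only the analyst's radius is
too small is thereby paired with a likelier outcome at which only the oracle's
is.

\subsection{Other Discrepancy Classes}
The proof places no restriction on $b$, so the form of the discrepancy matters
only through the bias.

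\begin{corollary}[Any bias bound]\label{cor:any}
Theorem~\ref{thm:split} holds without Assumption~\ref{ass:bias} if $B$ is any
$\F$-measurable bound with
$|\bar\delta_{\Q}-\lambda'\delta_{\Ptwo}|\le B$ almost surely.
\end{corollary}

This includes the curvature class of \citet[Proposition~7]{spruk2026a}. There
$d$ is unrestricted, $h=0$, and $\delta_t$ has a further term $q(x_t)$, where
$q'$ is $C$-Lipschitz and $q(x_0)=q'(x_0)=0$ at the last validation time $x_0$.
Let $K(x,s)=|x-s|$ for $s$ between $x_0$ and $x$, and zero otherwise. Taylor's
formula $q(x)=\int K(x,s)q''(s)\,ds$ gives his bound
\[
 B=L+S\sum_{t\in\K}|\lambda_t|
 +C\int\Big|\frac1m\sum_{t\in\Q}K(x_t,s)-\sum_{t\in\Ptwo}\lambda_tK(x_t,s)\Big|\,ds .
\]

\section{Spherical Disturbances}\label{sec:spherical}
This section is not needed for Theorem~\ref{thm:split}. The reflection uses a
density that decreases with distance from the origin. One can dispense with the
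density by comparing the two cones on each sphere separately. Index the
coordinates of $\R^{\nu+1}$ from zero, and let $e_0$ be the first coordinate
vector.

\begin{lemma}[Two caps]\label{lem:caps}
Let $0<\gamma<1$ and let $p\in\R^{\nu+1}$ have $p_0=0$. If a unit vector $v$
satisfies $|v_0|>\norm{\gamma v+p}$, then $\norm p<1$, and $y'v>\gamma$ for one
of the two unit vectors $y=\pm(1-\norm p^2)^{1/2}e_0-p$.
\end{lemma}

The lemma says that the translated cone meets a sphere inside two caps of the
same size as those cut out by the centred cone. For $\nu=1$ this reflects the
classical fact that two crossing chords of a circle cut off a pair of arcs
whose total length depends only on the angle between the chords.

\begin{theorem}[Validity under spherical symmetry]\label{thm:spherical}
In Theorem~\ref{thm:split} or Corollary~\ref{cor:any}, replace the Gaussian law
of the disturbances and the condition $\omega^2>0$ by the following. Given
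$\F$, the law of $\eta$ is invariant under orthogonal transformations of
$\R^{n+m}$ and has no atom at zero. Then all the conclusions remain true.
\end{theorem}

\begin{remark}\label{rem:density}
For $j<N$, the first $j$ coordinates of a uniform point on the sphere of radius
$r$ in $\R^N$ have density proportional to $(r^2-\norm g^2)^{(N-j-2)/2}$ on
$\{\norm g<r\}$ \citep{fang1990}. This is nonincreasing in $\norm g$ when
$N\ge j+2$. Hence the reflection also proves Theorem~\ref{thm:spherical} when
$n+m\ge\nu+3$, which holds if $m\ge2$ or $x_{\Ptwo}$ is nonconstant.
Lemma~\ref{lem:caps} avoids both the formula and the restriction.
\end{remark}

\section{Discussion}\label{sec:discussion}
The proof shows what each part of the construction is for. Coverage uses the
projection only through $H\lambda=0$, which allows the residual to be reflected
without moving the estimator. Projecting out $\one_n$ and $x_{\Ptwo}$ keeps the
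level and the drift from inflating the standard error, and so bears on length
rather than validity.

Theorem~\ref{thm:spherical} needs no moments and allows, for example,
multivariate Student noise. It does not cover independent non-Gaussian
disturbances or serial correlation, since neither is spherical. We have also
not revisited the separate results of \citet{spruk2026a} on the optimal anchor,
placebo calibration and bounded dependence.

\section{Conclusion}\label{sec:conclusion}
Given the training block, the bias bound absorbs the systematic error, and
contamination of the residuals only translates the rejection cone of Student's
test. A single reflection shows that this translation cannot raise the
probability of the cone, and time-split validity follows at full strength.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:split} and Corollary~\ref{cor:any}]
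Condition on $\F$. The training choices become constants and, because later
disturbances are independent of $\F$, $\eta\sim N(0,\omega^2I_{n+m})$. Let the
columns of $U$ be an orthonormal basis of the range of $H$, and put
\[
 Z_0=(\bar\eta_{\Q}-\lambda'\eta_{\Ptwo})/a,\qquad
 Z=U'\eta_{\Ptwo},\qquad b=U'\delta_{\Ptwo}.
\]
Since $U'\lambda=0$, the $\nu+1$ entries of $(Z_0,Z)$ are orthonormal linear
forms in $\eta$. So $(Z_0,Z)$ has the $N(0,\omega^2I_{\nu+1})$ density, which
we call $f$. By \eqref{eq:estimator} and \eqref{eq:scale},
\[
 \widehat\theta-\theta=(\bar\delta_{\Q}-\lambda'\delta_{\Ptwo})+aZ_0,\qquad
 \widehat\sigma=a\norm{Z+b}/\sqrt\nu .
\]
The term in parentheses is at most $B$ in absolute value, by hypothesis in the
corollary and because it equals $\ell+dh-\lambda'\kappa$ in the theorem. With
$k=t_{\nu,1-\alpha/2}/\sqrt\nu>0$, it follows that
\begin{equation}\label{eq:miss}
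 \theta\notin\CI\quad\Longrightarrow\quad
 (Z_0,Z)\in A_b:=\{(z_0,z):|z_0|>k\norm{z+b}\}.
\end{equation}
By the definition of Student's law, $\int_{A_0}f=\alpha$.

The reflection $\rho(z_0,z)=(z_0,-z-b)$ preserves volume, is its own inverse
and exchanges $\norm z$ with $\norm{z+b}$. It therefore maps $A_b\setminus A_0$
onto $A_0\setminus A_b$. On $A_b\setminus A_0$ we have
$k\norm{z+b}<|z_0|\le k\norm z$, so there $\rho$ moves each point closer to the
origin and $f\le f\circ\rho$. Hence
\[
 \int_{A_b\setminus A_0}f\ \le\ \int_{A_b\setminus A_0}f\circ\rho
 \ =\ \int_{A_0\setminus A_b}f .
\]
Adding $\int_{A_b\cap A_0}f$ to both sides gives $\int_{A_b}f\le\alpha$, which
with \eqref{eq:miss} proves \eqref{eq:coverage}.

Taking expectations gives the unconditional bound for every $P$. Finally,
$\widehat\sigma>0$ almost surely, and then the test rejects exactly when
$\theta_0\notin\CI$.
\end{proof}

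\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Since $p_0=0$, the Cauchy--Schwarz inequality gives
$(p'v)^2\le\norm p^2(1-v_0^2)$. Therefore
\[
 v_0^2>\norm{\gamma v+p}^2=(\gamma+p'v)^2+\norm p^2-(p'v)^2
 \ge(\gamma+p'v)^2+\norm p^2v_0^2 .
\]
Thus $(1-\norm p^2)v_0^2>(\gamma+p'v)^2$. This forces $\norm p<1$ and
$(1-\norm p^2)^{1/2}|v_0|-p'v>\gamma$. Choose the sign in $y$ to be that of
$v_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spherical}]
Condition on $\F$ and keep the notation of the first proof. Implication
\eqref{eq:miss} is algebraic and still holds. Write $(Z_0,Z)=\Gamma'\eta$,
where $\Gamma$ has orthonormal columns. This vector is spherically symmetric,
because applying an orthogonal matrix $O$ to it amounts to applying the
orthogonal matrix $\Gamma O\Gamma'+I-\Gamma\Gamma'$ to $\eta$. It is almost
surely nonzero, because the direction of $\eta$ is uniform. Given its length
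$R$, its direction $V$ is therefore uniform on the unit sphere of $\R^{\nu+1}$.

Put $\gamma=k/\sqrt{1+k^2}$ and $p=(0,\gamma b/R)$. Then
\[
 |Z_0|>k\norm{Z+b}
 \iff Z_0^2>\gamma^2\big(Z_0^2+\norm{Z+b}^2\big)
 \iff |V_0|>\norm{\gamma V+p}.
\]
The Gaussian case with $b=0$ shows that $\{v:|v_0|>\gamma\}$ has uniform
measure $\alpha$. By symmetry, every cap $\{v:y'v>\gamma\}$ with $\norm y=1$
has measure $\alpha/2$. Given $R$, the vector $p$ is fixed, and
Lemma~\ref{lem:caps} shows that the displayed event is empty or lies in two
such caps. Its probability is thus at most $\alpha$, and averaging over $R$
proves \eqref{eq:coverage}. Given $R$, the event $Z=-b$ confines $V$ to at most
two points, so $\widehat\sigma>0$ almost surely. The remaining conclusions
follow as before.
\end{proof}

\end{document}
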